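\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\emb}{\epsilon_{\mathrm{mb}}}
\newcommand{\esm}{\epsilon_{\mathrm{sm}}}

\title{\textbf{The Exact Min-Max Error of Distributed Stochastic\\ Convex Optimization when Communication is the Bottleneck}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the min-max error of smooth stochastic convex optimization with intermittent communication, including its leading constant, whenever communication is the bottleneck. For $R$ rounds with $K$ stochastic gradients per machine in each, the answer is a number $V$ given by an explicit program in $R+1$ scalar variables. No randomized algorithm guarantees error below $V$, however large the number $M$ of machines. Once $KR$ exceeds an explicit threshold, a local version of the optimized gradient method has error $V+O(1/M)$. For large $R$, the value has a closed form, and it can be $2.56$ times smaller than the error of every minibatch method and every single-machine method.
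\end{abstract}

\section{Introduction}

For deterministic smooth convex optimization, the min-max error is known exactly: the optimized gradient method (OGM) of \citet{DT14} and \citet{KF16} meets the lower bound of \citet{Dro17} with equality. We seek an answer of the same precision for stochastic optimization with \emph{intermittent communication}. Here $M$ machines work for $R$ rounds, and each makes $K$ sequential stochastic gradient queries between one communication and the next.

Suppose that the objective is $H$-smooth with a minimizer of norm at most $B$, and that the gradient variance is at most $\sigma^2$. Write $\cE$ for the min-max error, and let
\[
\emb=\frac{HB^2}{R^2},\qquad \esm=\frac{\sigma B}{\sqrt{KR}},\qquad \epsilon_0=\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}.
\]
\citet{WBSS21} proved that, for $M\ge2$ and a numerical constant $c>0$,
\begin{equation}\label{eq:old-lower}
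\cE\ge c\left(\frac{HB^2}{K^2R^2}+\min\left\{\frac{\sigma B}{\sqrt{MKR}},HB^2\right\}+\min\left\{\frac{\emb}{\log^2M},\,\esm\right\}\right).
\end{equation}
They compared this with the accelerated method of \citet{Lan12}, run either with minibatches of size $MK$ or on a single machine. The better of these two baselines gives, for all $M\ge1$ and a numerical constant $C_0$,
\begin{equation}\label{eq:old-upper}
\cE\le C_0\left(\epsilon_0+\min\{\emb,\esm\}\right).
\end{equation}
The term $\epsilon_0$ is present even with unrestricted communication \citep{WWSMS18}, so $\min\{\emb,\esm\}$ is the cost of communicating only $R$ times. \citet{WBSS21} conjectured that the factor $\log^2M$ in \eqref{eq:old-lower} is unnecessary, and they asked for one natural method that moves between the two baselines. The same factor appears in the recent extension of their bound to interpolation problems by \citet{NDDG26}.

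Even without the logarithm, bounds of this kind do not say what the best achievable error is or which algorithm achieves it. In particular, they cannot decide whether local steps and parallelism together ever give a better worst-case guarantee than either gives alone.

In this paper, we answer these questions. In Section~\ref{sec:lower}, we define a number $V$ that does not depend on $M$, and we prove that $\cE\ge V$. In Section~\ref{sec:upper}, we give an algorithm, Local OGM, which shows that
\[
V\le\cE\le V+\frac{5R\sigma^2}{HM}\qquad\text{if } M\ge2 \text{ and } KR\ge\frac{5H^2B^2}{\sigma^2}.
\]
Thus $V$ is exactly the min-max error in the limit of many machines, at finite $K$ and $R$. Without any condition on $KR$, we show that $\cE=(1+o(1))V$ whenever $\epsilon_0=o(\min\{\emb,\esm\})$. In Section~\ref{sec:better}, we evaluate the answer for large $R$ and find that neither baseline is optimal.

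\section{Setting and Notation}

We use the model of \citet{WBSS21}. An \emph{instance} consists of a convex $F:\R^d\to\R$ with $H$-Lipschitz gradient and a minimizer $x^*$ with $\nrm{x^*}\le B$, together with an oracle $g$ such that for all $x$,
\[
\E_\zeta\, g(x;\zeta)=\nabla F(x)\qquad\text{and}\qquad \E_\zeta\nrm{g(x;\zeta)-\nabla F(x)}^2\le\sigma^2 .
\]
Every query uses a fresh independent seed $\zeta$. The responses \emph{available} to a query are those from all earlier rounds and those received earlier in the current round by the same machine. All responses are available to the output $\hat x$. An \emph{algorithm} computes each query, and the output, as a measurable function of the available responses and of shared random coins. We impose no span condition and no bound on the norm of a query. The min-max error is
\[
\cE=\sup_{d}\ \inf_{\text{algorithms}}\ \sup_{\text{instances on }\R^d}\ \E F(\hat x)-F^* .
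\]
Throughout, $H,B,\sigma>0$, and $M,K,R$ are positive integers.

\section{The Exact Lower Bound}\label{sec:lower}

The map
\[
\Lambda(\rho)=\frac{\sigma^2\rho^2}{1+\sigma^2\rho}
\]
is an increasing bijection of $(0,\infty)$. For $D>0$, let $\mu(D)$ be the solution $\rho$ of $\Lambda^{K-1}(\rho)=1/(HD)$, where the exponent denotes iteration. For $\epsilon>0$, define
\begin{equation}\label{eq:W}
W(\epsilon)=\min_{c_1>\dots>c_{R+1}>\epsilon}\ \left\{\sum_{r=1}^Rc_r^2\,\mu(c_r-c_{r+1})+\frac{c_{R+1}^2}{2H(c_{R+1}-\epsilon)}\right\},
\end{equation}
and let $V=V_{K,R}$ be the solution of $W(V)=B^2$. Lemma~\ref{lem:value} shows that $V$ is well defined. When $K=1$, we have $\mu(D)=1/(HD)$, and \eqref{eq:W} is the program with which \citet{Dro17} tunes his deterministic hard instance. The function $\mu$ accounts for the noise and the local steps.

\begin{theorem}\label{thm:lower}
For any $H,B,\sigma,M,K,R$ and any $\epsilon<V$, there is a $d_0$ with the following property. In every dimension $d\ge d_0$, every intermittent communication algorithm has $\E F(\hat x)-F^*\ge\epsilon$ on some instance. In particular, $\cE\ge V$.
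\end{theorem}

\noindent\textbf{Proof Sketch}\quad
Take $H=1$ and a large number $G$. We split the coordinates into $R+1$ blocks, and give block $r\le R$ about $G^2\mu(c_r-c_{r+1})$ coordinates. Let $v$ equal $c_r/G$ on block $r$. With the last block sized suitably, $\nrm v^2$ is about the sum in \eqref{eq:W}. The objective is the Moreau envelope of $G\max\{0,\max_i(x_i+v_i)\}$. Its gradient $p$ is nonnegative, with entries summing to at most $G$. The oracle keeps coordinate $i$ with probability $Gp_i/(Gp_i+\sigma^2)$ and rescales it, which gives variance at most $\sigma^2$.

Suppose that a machine has not yet seen $G^2\rho$ of the coordinates of block $r$. The gradient is constant on these coordinates, hence at most $1/(G\rho)$ on each. So at least about $G^2\Lambda(\rho)$ of them remain unseen after one more query. As long as $1/\rho\le c_r-c_{r+1}$, the gradient vanishes on all later blocks, and $\mu$ is defined so that this lasts for $K$ queries. As $G\to\infty$ the counts concentrate, so the luckiest of the $M$ machines does no better than a typical one. The last block is never seen, which forces error $\epsilon$.

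Smoothed maxima were used for lower bounds by \citet{GN15}, random masking of gradients by \citet{ACD23}, and magnitude-dependent masking, for compression, by \citet{WWLZ18}. To cover all algorithms, we apply a random rotation \citep{WS16,CDHS20} and remove a small bias on a rare event, as \citet{WBSS21} do. Their treatment of large queries loses a constant factor, so we give one that loses nothing in the limit. The full proof is in Appendix~\ref{app:lower}.

\medskip
Read only up to constants, Theorem~\ref{thm:lower} gives all three terms of \eqref{eq:old-lower} without the logarithm.

\begin{corollary}\label{cor:rate}
For all $H,B,\sigma,M,K,R$,
\[
\cE\ge\frac1{32}\max\left\{\frac{HB^2}{K^2R^2},\ \min\left\{\frac{\sigma B}{\sqrt{MKR}},HB^2\right\},\ \min\{\emb,\esm\}\right\}.
\]
\end{corollary}

\section{A Matching Upper Bound and the Local OGM Algorithm}\label{sec:upper}

\textbf{Local OGM} keeps two shared vectors $y,z$, initially zero, and a weight $S_r$, with $S_0=0$. Round $r$ is specified by stepsizes $q_1,\dots,q_{K-1}\in[0,1)$, and we put $q_0=q_K=1$. We write $q_{r,k}$, $\beta_{r,k}$ and so on when the round matters. The stepsizes determine
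\begin{equation}\label{eq:beta}
\kappa_k=\prod_{j=1}^k\frac1{1-q_j^2}\quad(0\le k<K),\qquad \beta_{k+1}=(1-q_k)\beta_k,\qquad h_k=q_k\beta_k,
\end{equation}
where $\beta_1$ is the positive root of the quadratic equation
\begin{equation}\label{eq:S}
\kappa_{K-1}\beta_K^2=2S_r,\qquad S_r=S_{r-1}+\beta_1 .
\end{equation}
The weights within the round are $A_0=S_{r-1}$, $A_K=S_r$,
\begin{equation}\label{eq:A}
A_k=\frac{\beta_k}{\beta_k-1}\left(S_r-\kappa_k\beta_{k+1}\right)\quad(1\le k<K),\qquad\text{and}\qquad a_k=A_k-A_{k-1}.
\end{equation}
Each machine starts from $y_1=y$ and $z_1=z$, and for $k=1,\dots,K$ it computes
\begin{equation}\label{eq:local}
x_k=\frac{A_{k-1}y_k+a_kz_k}{A_k},\qquad \hat g_k=g(x_k;\zeta_k),\qquad y_{k+1}=x_k-\frac{q_k}H\hat g_k,\qquad z_{k+1}=z_k-\frac{h_k}H\hat g_k .
\end{equation}
If $A_k=0$, we take $x_k=z_k$. With superscripts indexing the machines, the round ends with
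\begin{equation}\label{eq:server}
y\leftarrow\frac1M\sum_{m=1}^My_{K+1}^m,\qquad z\leftarrow z-\frac1{HM}\sum_{m=1}^M\sum_{k=1}^Ka_k\hat g_k^m .
\end{equation}
After round $R$, let $b>0$ solve $b^2=S_R+b$, put $S_{R+1}=b^2$, and return $\hat x=(S_Ry+bz)/S_{R+1}$.

The optimal stepsizes are the probabilities with which the hard oracle reveals a coordinate. That is, we take a minimizer $(c_r)$ of \eqref{eq:W} at $\epsilon=V$ and set
\begin{equation}\label{eq:q}
\rho_{r,k}=\Lambda^{k-1}\big(\mu(c_r-c_{r+1})\big)\quad(k\le K),\qquad q_{r,k}=\frac1{1+\sigma^2\rho_{r,k}}\quad(k<K).
\end{equation}

\begin{theorem}\label{thm:upper}
Let $M\ge2$ and $KR\ge5H^2B^2/\sigma^2$. On every instance, Local OGM with the stepsizes \eqref{eq:q} satisfies
\[
\E F(\hat x)-F^*\le V+\frac{5R\sigma^2}{HM}.
\]
Consequently, $\lim_{M\to\infty}\cE=V$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Each machine stores $O(1)$ vectors and sends two per round, and the coefficients do not depend on $M$. For $K=1$, the method is OGM with averaged gradients. For $K>1$, it resembles the accelerated local method of \citet{YM20}, but it weights gradients differently on the machines ($h_k$) and at aggregation ($a_k$). Separate local and global stepsizes appear in \citet{KKM20}, and \citet{WBSS21} suggested them as a route to a natural optimal method.

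The condition on $KR$ can be dropped if we ask only for the leading constant.

\begin{theorem}\label{thm:general}
For every $\delta>0$, there is a constant $C_\delta$ such that for all $H,B,\sigma,M,K,R$,
\[
V\le\cE\le(1+\delta)V+C_\delta\left(\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}\right).
\]
Moreover, $\cE/V\to1$ along every sequence of parameters with $\epsilon_0=o(\min\{\emb,\esm\})$.
\end{theorem}

We prove this in Appendix~\ref{app:general}. The algorithm is Local OGM with local minibatches, except when $\esm=o(\emb)$, where one machine suffices.

\section{Better than Both Baselines}\label{sec:better}

\subsection{A Closed Form for Many Rounds}

For large $R$, the program \eqref{eq:W} can be solved explicitly.

\begin{theorem}\label{thm:closed}
Let $V_\infty$ be the positive root $\epsilon$ of
\begin{equation}\label{eq:closed}
\frac{\epsilon}{\emb}+\frac{4\sqrt2}3\cdot\frac{\epsilon}{\esm}\sqrt{\frac{\epsilon}{\emb}}+\left(\frac{\epsilon}{\esm}\right)^2=1 .
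\end{equation}
Then $\cE/V_\infty\to1$ along every sequence of parameters with $R\to\infty$ and $\epsilon_0=o(\min\{\emb,\esm\})$.
\end{theorem}

The root is strictly smaller than $\min\{\emb,\esm\}$, and it varies smoothly where \eqref{eq:old-upper} switches from one baseline to the other. Better tuning of the baselines cannot recover this gain. Call an algorithm a \emph{minibatch} algorithm if all queries of a round are fixed when the round starts, and a \emph{single-machine} algorithm if only one machine makes queries.

\begin{corollary}\label{cor:gap}
Let $M,K,R\to\infty$ with $\emb=\esm$. Then $\cE=(0.3896\ldots+o(1))\,\emb$. In sufficiently high dimension, every minibatch algorithm and every single-machine algorithm has worst-case error at least $(1-o(1))\,\emb$.
\end{corollary}

Thus the dichotomy between local computation and parallelism described by \citet{WBSS21} holds for rates, but an exactly optimal method has to use both. The proofs are in Appendix~\ref{app:closed}.

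\subsection{What Remains Open}

We do not determine the leading constant when $\epsilon_0$ is comparable to $V$ or larger, which includes the case of bounded $M$. We also do not know $\lim_{M\to\infty}\cE$ exactly for all $K,R$ below the threshold of Theorem~\ref{thm:upper}. Finally, $d_0$ and $C_\delta$ come from limiting arguments, whereas \eqref{eq:old-lower} was proved with an explicit dimension.

\appendix

\section{Properties of the Value $V$}\label{app:value}

Replacing $F(x)$ by $F(Bx)/(HB^2)$ and $\sigma$ by $\sigma/(HB)$ divides $\cE,V,\emb,\esm$ and $\epsilon_0$ by $HB^2$, and it leaves the stepsizes \eqref{eq:q} unchanged. \textbf{In all the appendices we therefore take $H=B=1$.}

Let $\tau=K/\sigma^2$ and $\bar\mu(D)=\tau+1/D$. Define $\bar W$ and $\bar V$ like $W$ and $V$, with $\bar\mu$ in place of $\mu$. We have $0<\rho-\Lambda(\rho)<1/\sigma^2$ and $\Lambda(2\rho)\ge2\Lambda(\rho)$, and $\Lambda$ is smooth with $\Lambda'>0$. Hence $\mu$ is smooth and
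\begin{equation}\label{eq:mu}
1/D\le\mu(D)\le\tau+1/D,\qquad \mu(D/2)\le2\mu(D).
\end{equation}
The same is true of $\bar\mu$. We write $D_r=c_r-c_{r+1}$ for $r\le R$ and $D_{R+1}=c_{R+1}-\epsilon$.

\begin{lemma}\label{lem:value}
The following hold for $(\mu,W,V)$, and also for $(\bar\mu,\bar W,\bar V)$.
\begin{enumerate}
\item[(a)] The minimum in \eqref{eq:W} is attained, and $W$ is a continuous increasing bijection of $(0,\infty)$.
\item[(b)] For every $\delta>0$, $W(\epsilon)\le(1+\delta)^2\left(\epsilon^2/\esm^2+(R+1)^2\epsilon/\delta\right)$. Hence $V\ge\frac1{32}\min\{\emb,\esm\}$.
\item[(c)] Any minimizer at $\epsilon=V$ satisfies $c_1^2\mu(D_1)\le3/R$.
\item[(d)] For such a minimizer, let $S_0=0$, $S_r=-\frac12c_r^2\mu'(D_r)$ for $1\le r\le R$, $b=c_{R+1}/(2D_{R+1})$ and $S_{R+1}=b^2$. Then $S_r=S_{r-1}+c_r\mu(D_r)$ for $1\le r\le R$, $S_{R+1}=S_R+b$, and
\[
2S_{R+1}V=1+\sum_{r=1}^Rc_r^2\big(\mu(D_r)+D_r\mu'(D_r)\big).
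\]
\end{enumerate}
Finally, $\bar V\le V$.
\end{lemma}

\begin{proof}
\textbf{(a), (b)} The equal gaps $D_r=\delta\epsilon/(R+1)$ give the bound on $W$ in (b), because $\tau R=1/\esm^2$. The $r$th term of \eqref{eq:W} is at least $c_r^2/(2D_r)\ge\frac12\max\{c_r,\epsilon^2/D_r\}$. So sublevel sets are compact, the minimum is attained, and $W(\epsilon)\ge\epsilon/2$. Shifting $\epsilon$ and all the $c_r$ by the same amount shows that $W(\epsilon')<W(\epsilon)\le(\epsilon/\epsilon')^2W(\epsilon')$ for $\epsilon'<\epsilon$. This proves (a). Taking $\delta=1$ gives $V\ge\min\{1/(8(R+1)^2),\esm/\sqrt8\}$, which completes (b). Also $W\le\bar W$, so $\bar V\le V$.

\textbf{(c)} For $2\le j\le R$, delete $c_1$ and insert the midpoint of $c_j$ and $c_{j+1}$. The first term of \eqref{eq:W} disappears. By \eqref{eq:mu}, the $j$th term is replaced by two terms with sum at most $4c_j^2\mu(D_j)$. Optimality gives $c_1^2\mu(D_1)\le3c_j^2\mu(D_j)$, which also holds for $j=1$. Now sum over $j$ and use $W(V)=1$.

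\textbf{(d)} The recursions state that the partial derivatives in $c_1,\dots,c_{R+1}$ vanish. Summation by parts gives
\[
1=\sum_{r\le R}c_r^2\mu(D_r)+bc_{R+1}=\sum_{r\le R+1}c_r(S_r-S_{r-1})=\sum_{r\le R+1}S_rD_r+S_{R+1}V .
\]
Double this, and substitute $2S_rD_r=-c_r^2D_r\mu'(D_r)$ for $r\le R$ and $2S_{R+1}D_{R+1}=bc_{R+1}=1-\sum_{r\le R}c_r^2\mu(D_r)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Hard Instance}

Fix $0<\epsilon<V$ and a minimizer of \eqref{eq:W}. Since $W(\epsilon)<1$, we can choose $\rho_{r,1}>\mu(D_r)$ for $r\le R$ and $\rho_{R+1,1}=1/(2D_{R+1})$ so that $\sum_{r\le R+1}c_r^2\rho_{r,1}<1$. By continuity of $\Lambda$, for each $r\le R$ we can then choose $\rho_{r,2},\dots,\rho_{r,K}$ with
\[
\rho_{r,k+1}<\Lambda(\rho_{r,k})\quad(k<K),\qquad \rho_{r,k}\ge1/D_r\quad(k\le K).
\]
In this appendix only, $\rho_{r,k}$ denotes these numbers, which are a version of \eqref{eq:q} with some slack.

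Partition $\{1,\dots,n\}$ into blocks $I_1,\dots,I_{R+1}$ of sizes $|I_r|=\lceil G^2\rho_{r,1}\rceil$, and let $v_i=c_r/G$ for $i\in I_r$. For large $G$ we have $\nrm v\le1$. With $\Delta=\{p\in\R^n:p\ge0,\ \inner p\one\le G\}$, define
\[
F_0(y)=\max_{p\in\Delta}\left\{\inner p{y+v}-\tfrac12\nrm p^2\right\}.
\]
This function is convex and nonnegative, and $F_0(-v)=0$. Its gradient is the projection of $y+v$ onto $\Delta$, so $F_0$ is $1$-smooth and
\begin{equation}\label{eq:proj}
\nabla F_0(y)=(y+v-\lambda\one)_+,
\end{equation}
where $\lambda$ is the smallest nonnegative number for which the right side lies in $\Delta$. In particular, $\nabla F_0(y)$ depends only on $(y+v)_+$.

For $p=\nabla F_0(y)$ and independent uniform variables $\zeta_i\in[0,1]$, the oracle $\hat p(y)$ has coordinates
\[
\hat p_i=\begin{cases}p_i+\sigma^2/G&\text{if }\zeta_i<Gp_i/(Gp_i+\sigma^2),\\0&\text{otherwise.}\end{cases}
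\]
Then $\E\hat p=p$ and $\E\nrm{\hat p-p}^2=\sum_ip_i\sigma^2/G\le\sigma^2$.

We say that coordinate $i$ is \emph{hidden} from a query, or from the output, if $\hat p_i=0$ in every response available to it.

\begin{lemma}\label{lem:progress}
Consider an algorithm that queries $\hat p$, and suppose that each of its queries is constant on the coordinates hidden from that query. Then all of $I_{R+1}$ is hidden from the output with probability at least $1-C_1/G^2$, where $C_1$ depends neither on $G\ge1$ nor on the algorithm.
\end{lemma}

\begin{proof}
Call the $k$th query of a machine in round $r$ \emph{good} if at least $G^2\rho_{r,k}$ coordinates of $I_r$, and all coordinates of later blocks, are hidden from it.

Let $y$ be a good query, and write $p=\nabla F_0(y)$ and $\rho=\rho_{r,k}$. By \eqref{eq:proj}, $p$ is constant on the hidden part of $I_r$. So for each hidden $i\in I_r$,
\[
p_i\le\frac1{G\rho}\le\frac{D_r}G .
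\]
For $j$ in a later block, we have $y_j=y_i$ and $v_j\le v_i-D_r/G$. Hence $y_j+v_j-\lambda\le p_i-D_r/G\le0$, and $\hat p_j=0$. Thus the response to a good query vanishes on all later blocks.

Given the past, each hidden coordinate of $I_r$ stays hidden independently, with probability $\sigma^2/(Gp_i+\sigma^2)\ge\Lambda(\rho)/\rho$. The number that stay hidden has mean at least $G^2\Lambda(\rho)$ and variance at most $|I_r|$. If $k<K$, Chebyshev's inequality shows that the next query of the same machine fails to be good with probability at most
\[
\frac{|I_r|}{G^4\,(\Lambda(\rho_{r,k})-\rho_{r,k+1})^2}=O(G^{-2}).
\]
If all queries before round $r$ are good, then the first queries of round $r$ are good. By a union bound over the $MKR$ queries, all queries are good with probability $1-O(G^{-2})$. On that event no response touches $I_{R+1}$.
\end{proof}

\subsection{An Extension to Randomized Algorithms and Large Queries}

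Fix $\eta\in(0,1)$. Let $\psi(s)=s^2/2$ on $[0,1]$ and $\psi(s)=s-1/2$ for $s>1$, and put $\phi(x)=\eta\,\psi((\nrm x-1)_+)$. This function is convex and vanishes on the unit ball. Its gradient is $\eta\,\Pi(x-\Pi x)$, where $\Pi$ projects onto the unit ball, so $\phi$ is $\eta$-Lipschitz and $\eta$-smooth. For $U\in\R^{d\times n}$ with orthonormal columns $u_i$, define
\begin{align}
F_U(x)&=F_0\big(U^\top x-\phi(x)\one\big)+G\phi(x)\label{eq:FU1}\\
&=\max_{p\in\Delta}\left\{\inner p{U^\top x+v}+(G-\inner p\one)\phi(x)-\tfrac12\nrm p^2\right\}.\label{eq:FU2}
\end{align}
Choose $\Gamma\ge1$ such that $\phi(x)\ge\eta\nrm x/2+c_1/G$ whenever $\nrm x\ge\Gamma$, and let $\alpha=\eta/(2\Gamma\sqrt n)$. Let $T(x)$ be $U^\top x$ with every entry of absolute value at most $\alpha\nrm x$ replaced by zero. With an independent $\xi\sim\mathrm{Bernoulli}(\eta)$, define
\[
e(x)=\nabla F_U(x)-U\nabla F_0\big(T(x)-\phi(x)\one\big),\qquad g_U(x)=U\hat p\big(T(x)-\phi(x)\one\big)+\frac\xi\eta\,e(x).
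\]

\begin{lemma}\label{lem:instance}
There is $\ell\ge1$, independent of $U$ and $d$, such that $(F_U/\ell,\,g_U/\ell)$ is an instance with minimum value $0$. For fixed $G$, we have $\ell\to1$ as $\eta\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:FU2}, $F_U$ is convex. By \eqref{eq:FU1}, it is nonnegative and vanishes at $-Uv$, which lies in the unit ball. Let $p(x)=\nabla F_0(U^\top x-\phi(x)\one)$, a $(1+\eta\sqrt n)$-Lipschitz map. Then
\[
\nabla F_U(x)=Up(x)+\big(G-\inner{p(x)}\one\big)\nabla\phi(x)
\]
has Lipschitz constant at most $(1+\eta\sqrt n)^2+G\eta$.

Let $p^\circ(x)=\nabla F_0(T(x)-\phi(x)\one)$. If $\nrm x\le\Gamma$, then $\nrm{p(x)-p^\circ(x)}\le\alpha\Gamma\sqrt n\le\eta$. If $\nrm x\ge\Gamma$, then every entry of $U^\top x-\phi(x)\one+v$ that the rounding changes is nonpositive both before and after the change, so $p(x)=p^\circ(x)$. Hence $\nrm{e(x)}\le(G+1)\eta$ for all $x$. The oracle $g_U$ is unbiased, and its variance is at most $\sigma^2+(G+1)^2\eta$. It suffices to take
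\[
\ell=\max\left\{(1+\eta\sqrt n)^2+G\eta,\ \sqrt{1+(G+1)^2\eta/\sigma^2}\right\}.\qedhere
\]
\end{proof}

Now fix an algorithm and draw $U$ uniformly at random. The \emph{real run} uses the oracle $g_U/\ell$. The \emph{ideal run} uses the same $U$, coins and seeds, but it answers a query $x$ with $U\hat p(T'(x)-\phi(x)\one)/\ell$. Here $T'(x)$ is $T(x)$ with the coordinates hidden from that query set to zero. Given $U$, the ideal run satisfies the hypothesis of Lemma~\ref{lem:progress}.

\begin{lemma}\label{lem:rotation}
Let $x$ be a given query, or the output, of the ideal run. For each $i$,
\[
\mathbb P\big(i\text{ is hidden from }x\ \text{ and }\ |\inner{u_i}x|>\alpha\nrm x\big)\le\frac1{\alpha^2(d-n+1)} .
\]
\end{lemma}

\begin{proof}
Condition on the coins, the seeds, and the columns other than $u_i$. Suppose that $i$ is hidden from $x$ for some value of $u_i$. Let $x'$ be a query whose response is available to $x$. Then $i$ is hidden from $x'$, and $\hat p_i=0$ in the response to $x'$. So $u_i$ enters neither $T'(x')$ nor that response. By induction over these queries, changing $u_i$ changes none of their responses, and therefore does not change $x$.

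Conditionally, $u_i$ is uniform on the unit sphere of a subspace of dimension $d-n+1$. Thus $\E\inner{u_i}x^2\le\nrm x^2/(d-n+1)$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the event that the conclusion of Lemma~\ref{lem:progress} holds in the ideal run, that $\xi=0$ at every query, and that none of the events in Lemma~\ref{lem:rotation} occurs. Its probability is at least
\[
P=1-\frac{C_1}{G^2}-MKR\,\eta-\frac{(MKR+1)\,n}{\alpha^2(d-n+1)} .
\]
On this event, $T'(x)=T(x)$ at every ideal query, so the two runs coincide by induction. Moreover, $|\inner{u_i}{\hat x}|\le\alpha\nrm{\hat x}$ for all $i\in I_{R+1}$.

If $\nrm{\hat x}\ge\Gamma$, then $F_U(\hat x)\ge G\phi(\hat x)\ge c_1>\epsilon$. Otherwise, we use \eqref{eq:FU2} with $p$ equal to $G/|I_{R+1}|$ on $I_{R+1}$ and zero elsewhere. This gives
\[
F_U(\hat x)\ge c_{R+1}-G\alpha\Gamma-\frac{G^2}{2|I_{R+1}|}\ge c_{R+1}-G\eta-D_{R+1}=\epsilon-G\eta .
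\]
Take $G$ large, then $\eta$ small, and then $d$ large. None of these choices depends on the algorithm. Since $F_U\ge0$, some fixed $U$ gives expected error at least $P(\epsilon-G\eta)/\ell$, which is as close to $\epsilon$ as we wish. As $\epsilon<V$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Any algorithm can be simulated with $KR$ rounds of one query per machine. It can also be simulated by one machine with one round of $MKR$ queries. Hence $\cE\ge\max\{V_{1,KR},V_{MKR,1},V_{K,R}\}$, and we apply Lemma~\ref{lem:value}(b) to each term. Since $V_{1,KR}$ does not depend on $\sigma$, we may let $\sigma\to\infty$ in the bound for that term.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We analyze Local OGM for general stepsizes and then specialize to \eqref{eq:q}. The argument extends the potential function proof for OGM \citep{TB19,dST21}. Deriving the coefficients of a method from the multipliers of a worst-case program follows \citet{DT20}.

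Call round $r$ \emph{admissible} if
\begin{equation}\label{eq:adm}
(h_k-1)\beta_k\le S_{r-1}\qquad\text{for all }1\le k<K.
\end{equation}
For $1\le k\le K$, define $\Omega_k=(S_r-A_{k-1})/\beta_k$ and $\omega_k=\Omega_k-\Omega_{k+1}$, with $\Omega_{K+1}=0$. Then $\sum_k\omega_k=\Omega_1=1$.

\begin{lemma}\label{lem:weights}
In every round, $\beta_k\ge2$ for $1\le k\le K$, and
\begin{align}
a_k&=\omega_k\beta_k+\Omega_{k+1}h_k,\label{eq:first}\\
s_k:=a_k+q_kA_k+q_{k-1}A_{k-1}&=\omega_k\beta_k^2+\Omega_{k+1}h_k^2 .\label{eq:second}
\end{align}
If the round is admissible, then also $\omega_k\ge0$, $a_k\ge0$ and $a_k^2\le s_k\le2A_k$.
\end{lemma}

\begin{proof}
For $1\le k<K$ we have $\kappa_k\beta_{k+1}=\kappa_{k-1}\beta_k/(1+q_k)$. So both $\kappa_k\beta_{k+1}$ and $\kappa_k\beta_{k+1}^2$ are nonincreasing in $k$. With \eqref{eq:S}, this gives
\begin{equation}\label{eq:mono}
\kappa_k\beta_{k+1}\le\beta_1,\qquad 2S_r\le\kappa_k\beta_{k+1}^2\le\beta_1^2\qquad(0\le k<K).
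\end{equation}
In particular $2\beta_1\le\kappa_{K-1}\beta_K^2\le\beta_1\beta_K$, so $\beta_k\ge\beta_K\ge2$. By \eqref{eq:A} and \eqref{eq:mono}, $A_k\ge S_{r-1}$ for all $k$.

Identity \eqref{eq:first} follows from $a_k=\beta_k\Omega_k-\beta_{k+1}\Omega_{k+1}$. Rearranging \eqref{eq:A} gives
\begin{equation}\label{eq:kappa}
\kappa_k=\Omega_{k+1}+\frac{A_k}{\beta_k\beta_{k+1}}\qquad(1\le k<K).
\end{equation}
Using this at $k-1$ and at $k$, we obtain for $1\le k\le K$
\[
\beta_k^2\Omega_k+(1-q_{k-1})A_{k-1}=\beta_k^2\kappa_{k-1}=(\beta_k^2-h_k^2)\Omega_{k+1}+(1+q_k)A_k .
\]
Here the first equality at $k=1$ holds because $q_0=1$, and the second at $k=K$ is \eqref{eq:S}. This proves \eqref{eq:second}.

Next, $\Omega_{k+1}\ge0$ for $k<K$, because $(\beta_k-1)\beta_{k+1}\Omega_{k+1}=\kappa_k\beta_k\beta_{k+1}-S_r\ge0$ by \eqref{eq:mono}. In particular $\omega_K=\Omega_K\ge0$. For $k<K$, subtract \eqref{eq:first} from \eqref{eq:second} and substitute $\Omega_{k+1}=\Omega_k-\omega_k$ to get
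\[
\omega_k\beta_{k+1}(\beta_k+h_k-1)=q_{k-1}A_{k-1}+q_k\big(A_k-\Omega_k(h_k-1)\beta_k\big).
\]
If $\Omega_k\le1$, the right side is nonnegative by \eqref{eq:adm}. Then $\omega_k\ge0$ and $\Omega_{k+1}\le1$. By induction all $\omega_k$ are nonnegative, and so are all $a_k$. Finally, $a_k^2\le(\omega_k+\Omega_{k+1})s_k\le s_k$ by Cauchy--Schwarz, and $s_k\le a_k+A_k+A_{k-1}=2A_k$.
\end{proof}

From now on, let $F^*=0$ and assume that all rounds are admissible. On one machine in a given round, write $g_k=\nabla F(x_k)$, $e_k=\hat g_k-g_k$ and $\gamma_k=\E\nrm{g_k}^2$, and define
\[
L_k=\E F(x_k)-\frac{q_k}2\gamma_k,\qquad N_k=\E\big[F(x_k)+\inner{g_k}{y_k-x_k}\big]+\frac{q_{k-1}}2\gamma_k .
\]
These expectations are finite, and by symmetry they are the same on every machine. We regard $\hat x$ as the point $x_1$ of a round $R+1$ with $A_0=S_R$, $a_1=b$ and $A_1=S_{R+1}$. The bound $a_1^2\le2A_1$ holds there too. We use the standard inequality for convex $1$-smooth functions \citep[Theorem 2.1.5]{Nes04}:
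\begin{equation}\label{eq:coco}
F(x)\ge F(x')+\inner{\nabla F(x')}{x-x'}+\tfrac12\nrm{\nabla F(x)-\nabla F(x')}^2 .
\end{equation}

\begin{lemma}\label{lem:link}
Within a round and between rounds, respectively,
\[
N_{k+1}\le L_k+\frac{q_k^2\sigma^2}{2(1-q_k)}\quad(1\le k<K),\qquad N_{r+1,1}\le L_{r,K}+\frac{3\sigma^2}M\quad(1\le r\le R).
\]
\end{lemma}

\begin{proof}
Write $q=q_k$. By \eqref{eq:coco} and $y_{k+1}=x_k-q(g_k+e_k)$,
\begin{align*}
&F(x_{k+1})+\inner{g_{k+1}}{y_{k+1}-x_{k+1}}+\tfrac q2\nrm{g_{k+1}}^2\\
&\qquad\le F(x_k)-\tfrac12\nrm{g_{k+1}-g_k}^2-q\inner{g_{k+1}}{g_k+e_k}+\tfrac q2\nrm{g_{k+1}}^2\\
&\qquad=F(x_k)-\tfrac q2\nrm{g_k}^2-q\inner{g_k}{e_k}-\tfrac{1-q}2\nrm{g_{k+1}-g_k}^2-q\inner{g_{k+1}-g_k}{e_k}.
\end{align*}
The last two terms sum to at most $q^2\nrm{e_k}^2/(2(1-q))$, and $\E\inner{g_k}{e_k}=0$. This proves the first claim.

For the second, let $x_1,g_1,A_0,a_1,A_1$ refer to round $r+1$, and let $\bar e=\frac1M\sum_me_{r,K}^m$. Apply \eqref{eq:coco} with $x=x_{r,K}^m$ and $x'=x_1$, expand the square, and average over $m$. The average of $x_{r,K}^m-g_{r,K}^m$ is $y_1+\bar e$, so
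\[
N_{r+1,1}\le L_{r,K}-\E\inner{g_1}{\bar e}.
\]
By \eqref{eq:server}, $x_1=x^\circ-\lambda\bar e$, where $x^\circ$ does not depend on the seeds of the last queries of round $r$. By Lemma~\ref{lem:weights},
\[
0\le\lambda=\frac{A_0+a_1a_{r,K}}{A_1}\le\frac{A_0+2\sqrt{A_1A_0}}{A_1}\le3 .
\]
Therefore $-\E\inner{g_1}{\bar e}=\E\inner{\nabla F(x^\circ)-\nabla F(x_1)}{\bar e}\le3\,\E\nrm{\bar e}^2\le3\sigma^2/M$.
\end{proof}

\begin{lemma}\label{lem:z}
Let $M\ge2$, and let $z$ and $z^+$ be the shared vector before and after round $r$. Then
\[
\E\nrm{z^+-x^*}^2\le\E\nrm{z-x^*}^2+\sum_{k=1}^K\Big(s_k\gamma_k-2a_k\E\inner{g_k}{z_k-x^*}+\sigma^2\Omega_{k+1}h_k^2\Big)+\frac{4S_r\sigma^2}M .
\]
\end{lemma}

\begin{proof}
Condition on the earlier rounds. By \eqref{eq:first}, $z^+$ is the average of $M$ independent copies of
\[
z-\sum_ka_k\hat g_k=w-w',\qquad w=\sum_k\omega_k(z_k-\beta_kg_k),\qquad w'=\sum_k\omega_k\beta_ke_k .
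\]
The $e_k$ are martingale differences. So $\E w'=0$ and $\E\nrm{w'}^2\le\sigma^2\sum_k\omega_ks_k\le2S_r\sigma^2$. As $M\ge2$,
\[
\E\nrm{z^+-x^*}^2\le\nrm{\E w-x^*}^2+\frac2M\E\nrm{w-\E w}^2+\frac{4S_r\sigma^2}M\le\E\nrm{w-x^*}^2+\frac{4S_r\sigma^2}M .
\]
Now remove the conditioning. Since the $\omega_k$ are nonnegative and sum to one,
\[
\E\nrm{w-x^*}^2\le\sum_k\omega_k\Big(\E\nrm{z_k-x^*}^2-2\beta_k\E\inner{g_k}{z_k-x^*}+\beta_k^2\gamma_k\Big).
\]
Unrolling the recursion for $z_k$ gives
\[
\sum_k\omega_k\E\nrm{z_k-x^*}^2\le\E\nrm{z-x^*}^2+\sum_k\Omega_{k+1}\Big(h_k^2(\gamma_k+\sigma^2)-2h_k\E\inner{g_k}{z_k-x^*}\Big).
\]
The claim follows by collecting coefficients with \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

\begin{lemma}\label{lem:guarantee}
If $M\ge2$ and all rounds are admissible, then
\[
\E F(\hat x)-F^*\le\frac{1+\sigma^2\sum_{r=1}^R\sum_{k=1}^{K-1}\kappa_{r,k}h_{r,k}^2}{2S_{R+1}}+\frac{5R\sigma^2}M .
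\]
\end{lemma}

\begin{proof}
By \eqref{eq:coco} with $x=x^*$, we have $\E[F(x_k)+\inner{g_k}{x^*-x_k}]+\gamma_k/2\le0$. Multiply by $a_k$, add $A_{k-1}N_k$ to both sides, and use $A_kx_k=A_{k-1}y_k+a_kz_k$. This gives
\begin{equation}\label{eq:step}
A_k\E F(x_k)-a_k\E\inner{g_k}{z_k-x^*}+\tfrac12(a_k+q_{k-1}A_{k-1})\gamma_k\le A_{k-1}N_k .
\end{equation}
For $r\le R$, the left side equals $A_kL_k-a_k\E\inner{g_k}{z_k-x^*}+s_k\gamma_k/2$.

Let $\Phi_0=\nrm{x^*}^2/2\le1/2$ and $\Phi_r=S_rL_{r,K}+\frac12\E\nrm{z-x^*}^2$, with $z$ taken after round $r$. Sum \eqref{eq:step} over $k$, apply Lemma~\ref{lem:link}, and add half of the inequality in Lemma~\ref{lem:z}. The inner products and the terms $s_k\gamma_k$ cancel, leaving
\[
\Phi_r\le\Phi_{r-1}+\frac{\sigma^2}2\sum_{k<K}\left(\Omega_{k+1}h_k^2+\frac{A_kq_k^2}{1-q_k}\right)+\frac{(3S_{r-1}+2S_r)\sigma^2}M .
\]
By \eqref{eq:kappa}, the summand is $\kappa_kh_k^2$.

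For the output, $a_1+A_0=b^2$. So the left side of \eqref{eq:step} is at least $S_{R+1}\E F(\hat x)-\frac12\E\nrm{z-x^*}^2$. Lemma~\ref{lem:link} then gives $S_{R+1}\E F(\hat x)\le\Phi_R+3S_R\sigma^2/M$. We conclude by summing over the rounds and using $S_r\le S_{R+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The weights.} With the choice \eqref{eq:q}, we have $\rho_{r,k+1}=(1-q_{r,k})\rho_{r,k}$ and $\Lambda'(\rho_{r,k})=1-q_{r,k}^2$ for $k<K$, and $\rho_{r,K}=1/D_r$. Differentiating $\Lambda^{K-1}(\mu(D))=1/D$ gives
\[
-\mu'(D_r)=\kappa_{r,K-1}\,\rho_{r,K}^2 .
\]
Hence $\beta_{r,k}=c_r\rho_{r,k}$ and the numbers $S_r$ of Lemma~\ref{lem:value}(d) satisfy \eqref{eq:beta} and \eqref{eq:S}. By uniqueness of the positive root, they are the weights of the algorithm. The same holds for $b$ and $S_{R+1}$.

\emph{Admissibility.} For $k<K$ we have $h_{r,k}=c_r\rho_{r,k}/(1+\sigma^2\rho_{r,k})\le c_1/\sigma^2$. So it suffices to show that $c_1\le\sigma^2$. Suppose that $c_1>\sigma^2$. Lemma~\ref{lem:weights} gives $\rho_{1,k}\ge2/c_1$, and therefore
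\[
\mu(D_1)=\rho_{1,K}+\sum_{k<K}\frac1{\sigma^2+1/\rho_{1,k}}\ge\frac K{\sigma^2+c_1/2}>\frac{2K}{3c_1}.
\]
Lemma~\ref{lem:value}(c) then gives $3/R>2K\sigma^2/3$, which contradicts $KR\sigma^2\ge5$.

\emph{The value.} Drop the index $r$. For $k<K$ we have $1-q_k=\sigma^2\rho_kq_k$, so
\[
\kappa_{k-1}\rho_k-\kappa_k\rho_{k+1}=\kappa_k\rho_kq_k(1-q_k)=\sigma^2\kappa_k(\rho_kq_k)^2 .
\]
Summing over $k<K$ and multiplying by $c_r^2$ yields
\[
\sigma^2\sum_{k<K}\kappa_kh_k^2=c_r^2(\rho_1-\kappa_{K-1}\rho_K)=c_r^2\big(\mu(D_r)+D_r\mu'(D_r)\big).
\]
By Lemma~\ref{lem:value}(d), the first term in Lemma~\ref{lem:guarantee} is exactly $V$. The limit follows from Theorem~\ref{thm:lower}.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

In the next two lemmas, we fix a sequence of parameters with $\epsilon_0=o(\min\{\emb,\esm\})$. Along it, $K\to\infty$ and $M\to\infty$. Let $\chi=\esm/\emb=\sqrt{R^3/\tau}$.

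\begin{lemma}\label{lem:small}
If $\chi\to0$, then $\limsup\cE/\bar V\le1$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:value}(b) with $\delta=\sqrt\chi$ gives $\bar V\ge(1-o(1))\esm$. We match this with an accelerated method on one machine, in the style of \citet{Lan12}.

Let $T=KR$, $a=1/(\sigma\sqrt T)$ and $\delta\in(0,1)$. Run \eqref{eq:local} for $T$ steps from $y_1=z_1=0$, now with
\[
h_k=a_k=\min\{\delta k/2,\,a\},\qquad A_k=a_1+\dots+a_k,\qquad q_k=a_k^2/A_k .
\]
Since $A_k\ge ka_k/2$, we have $q_k\le\delta$. Convexity gives $A_kF(x_k)\le A_{k-1}F(y_k)+a_k\inner{g_k}{z_k-x^*}$. Smoothness gives $\E F(y_{k+1})\le\E F(x_k)-q_k\gamma_k+q_k^2(\gamma_k+\sigma^2)/2$. Hence step $k$ increases $\E[A_kF(y_{k+1})+\frac12\nrm{z_{k+1}-x^*}^2]$ by at most
\[
-a_k^2\gamma_k+\tfrac12a_k^2(1+q_k)(\gamma_k+\sigma^2)\le\tfrac12(1+\delta)a^2\sigma^2 .
\]
So $A_T\E F(y_{T+1})\le1+\delta/2$. Also $A_T\ge aT(1-2a/(\delta T))$, where $aT=1/\esm$ and $a/T\le\epsilon_0/\esm\to0$. Thus $\cE\le(1+\delta/2+o(1))\esm$, and $\delta$ was arbitrary.
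\end{proof}

\begin{lemma}\label{lem:large}
If $\chi\ge\chi_0>0$ along the sequence, then $\limsup\cE/\bar V\le1$.
\end{lemma}

\begin{proof}
In this proof, $C$ denotes constants that depend only on $\chi_0$.

\emph{The target weights.} Take a minimizer for $\bar W(\bar V)$, and put $\theta_r=c_r/D_r$ and $u_r=\tau c_r$ for $r\le R$. Write $\bar S_r$ for the corresponding weights in Lemma~\ref{lem:value}(d). Then
\begin{equation}\label{eq:bar}
\bar S_r=\frac{\theta_r^2}2=\bar S_{r-1}+\theta_r+u_r\quad(r\le R),\qquad 2\bar S_{R+1}\bar V=1+\frac1\tau\sum_{r\le R}u_r^2\le2 .
\end{equation}
Lemma~\ref{lem:value}(b) gives $\bar V\ge1/(CR^2)$, so $\theta_r\le CR$. Lemma~\ref{lem:value}(c) gives $u_r\le\sqrt{3\tau/R}\le CR$.

\emph{The algorithm.} Fix a large integer $J$. We run Local OGM with $J$ steps per round, each of which averages $\lfloor K/J\rfloor$ responses at one point. The variance per step is at most $\tilde\sigma^2=\sigma^2/\lfloor K/J\rfloor=(1+o(1))J/\tau$. Let
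\[
r_0=\lfloor RJ^{-1/4}\rfloor,\qquad \bar h_r=\frac{u_r}{J-1},\qquad\bar\beta_{r,k}=\theta_r+(J-k)\bar h_r\quad(0\le k\le J).
\]
For $1\le k<J$, we take $q_{r,k}=0$ if $r\le r_0$ and $q_{r,k}=\bar h_r/\bar\beta_{r,k}$ if $r>r_0$.

\emph{Comparing the weights.} Let $f_t(s)=t+\sqrt{t^2+s^2}$, which is increasing in $t,s\ge0$ and $1$-Lipschitz in $s$. The relation $S_r-S_{r-1}=2t\sqrt{S_r}$ is equivalent to $\sqrt{S_r}=f_t(\sqrt{S_{r-1}})$. For $r\le R$, the target weights satisfy it with $\bar t_r=(\theta_r+u_r)/(\sqrt2\,\theta_r)$. By \eqref{eq:S}, the algorithm's weights satisfy it with $t_r=1/\sqrt2$ for $r\le r_0$, and with $t_r=\bar t_r/\sqrt{\kappa_{r,J-1}}$ for $r_0<r\le R$. For the output, $t_{R+1}=\bar t_{R+1}=1/2$.

By \eqref{eq:mono}, $1/\sqrt2\le t_r\le\bar t_r$ for $r\le R$. Hence $r^2/2\le S_r\le\bar S_r$ and $\theta_r\ge r$. Also $\beta_{r,1}=2t_r\sqrt{S_r}\le\bar\beta_{r,1}$. For $r>r_0$ and $k<J$, it follows that
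\[
\beta_{r,k}\le\bar\beta_{r,k}\le CR,\qquad h_{r,k}\le\bar h_r\le CR/J,
\]
and, by telescoping the product in \eqref{eq:beta},
\[
\kappa_{r,k}\le\kappa_{r,J-1}=\frac{\bar\beta_{r,1}\,\bar\beta_{r,J-1}}{\bar\beta_{r,0}\,\bar\beta_{r,J}}\le1+\frac{\bar h_r}{\theta_r}\le1+CJ^{-3/4}=:\bar\kappa .
\]
Thus $\sqrt{\bar\kappa S_r}\ge f_{\bar t_r}(\sqrt{\bar\kappa S_{r-1}})$ for $r_0<r\le R+1$. Since $f_t$ is increasing and $1$-Lipschitz, induction from $r_0$ gives $\sqrt{\bar\kappa S_r}\ge\sqrt{\bar S_r}-\sqrt{\bar S_{r_0}}$. By \eqref{eq:bar}, $\bar S_{r_0}\le Cr_0R\le CJ^{-1/4}\bar S_{R+1}$. Therefore
\begin{equation}\label{eq:compare}
S_{R+1}\ge(1-CJ^{-1/8})\,\bar S_{R+1}.
\end{equation}

\emph{Admissibility.} Let $J$ be large in terms of $\chi_0$, and let $k<J$. If $r\le r_0$, then $h_{r,k}=0$. If $r=1>r_0$, then $R<J^{1/4}$ and $h_{1,k}\le CJ^{-3/4}\le1$. If $r>r_0$ and $r\ge2$, then
\[
S_{r-1}\ge\frac{r^2}8\ge\frac{R^2}{8\sqrt J}\ge\frac{CR^2}J\ge h_{r,k}\beta_{r,k}.
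\]
So \eqref{eq:adm} holds in every round.

\emph{The error.} We apply Lemma~\ref{lem:guarantee} with $J$ and $\tilde\sigma$ in place of $K$ and $\sigma$. For fixed $J$,
\[
\tilde\sigma^2\sum_{r}\sum_{k<J}\kappa_{r,k}h_{r,k}^2\le(1+o(1))\frac{\bar\kappa J}{J-1}\cdot\frac1\tau\sum_ru_r^2,\qquad \frac{5R\tilde\sigma^2}M=O(R^2\epsilon_0^2)=o(R^{-2})=o(\bar V).
\]
With \eqref{eq:bar} and \eqref{eq:compare}, this gives $\limsup\cE/\bar V\le1+CJ^{-1/8}$. Now let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Every sequence with $\epsilon_0=o(\min\{\emb,\esm\})$ has a subsequence covered by Lemma~\ref{lem:small} or Lemma~\ref{lem:large}. Since this also applies to each of its subsequences, we have along the whole sequence
\begin{equation}\label{eq:sandwich}
\bar V\le V\le\cE\le(1+o(1))\bar V .
\end{equation}
This proves the second claim. If the first claim failed for some $\delta$, then for each integer $j$ there would be parameters with $\cE>(1+\delta)V+j\epsilon_0$. By \eqref{eq:old-upper}, these would satisfy $(j-C_0)\epsilon_0\le C_0\min\{\emb,\esm\}$. Then \eqref{eq:sandwich} would apply to them as $j\to\infty$, contradicting $\cE>(1+\delta)V$.
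\end{proof}

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

The left side of \eqref{eq:closed} is
\[
Q_{R,\tau}(\epsilon)=R^2\epsilon+\frac{4\sqrt2}3\sqrt\tau\,(R\epsilon)^{3/2}+\tau R\epsilon^2 .
\]

\begin{lemma}\label{lem:closed}
There is a numerical constant $C$ such that $Q_{R,\tau}(\epsilon)\le\bar W(\epsilon)\le(1+C/\sqrt R)\,Q_{R,\tau}(\epsilon)$ for all $R,\tau,\epsilon$. Consequently, $V_\infty/(1+C/\sqrt R)\le\bar V\le V_\infty$.
\end{lemma}

\begin{proof}
We first solve a continuous version of the program. For a function $n\ge0$ on $(\epsilon,\infty)$ with $\int n=R$, let $I(n)=\int c^2\big(\tau n(c)+n(c)^2\big)\,dc$. Put
\[
s=\sqrt{\frac{2R}{\tau\epsilon}},\qquad\bar c=(1+s)\epsilon,\qquad n_*(c)=\frac\tau2\left(\frac{\bar c^2}{c^2}-1\right)_+ .
\]
Then $\int n_*=\tau\epsilon s^2/2=R$. For each $c$, the value $n_*(c)$ minimizes $c^2(\tau n+n^2)-\tau\bar c^2n$ over $n\ge0$, so $n_*$ minimizes $I$. Direct integration gives
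\begin{equation}\label{eq:I}
I(n_*)=\frac{\tau^2}4\int_\epsilon^{\bar c}\left(\frac{\bar c^4}{c^2}-c^2\right)dc=\frac{\tau R\epsilon^2}6(3s^2+8s+6)=Q_{R,\tau}(\epsilon).
\end{equation}

For the lower bound on $\bar W$, take any feasible $(c_r)$. Let $n=1/D_r$ on $(c_{r+1},c_r)$ for $r\le R$, and $n=0$ elsewhere. Then $\int n=R$ and $I(n)\le\sum_{r\le R}c_r^2\bar\mu(D_r)$.

For the upper bound, form $s,\bar c,n_*$ with $R+1$ in place of $R$ and $\tau'=\tau+2/\epsilon$ in place of $\tau$. Then $s\le\sqrt{R+1}$. Choose $\bar c=c_1>\dots>c_{R+2}=\epsilon$ so that $n_*$ has integral one over each interval $(c_{r+1},c_r)$. With integrals over that interval, we have $c_{r+1}^2\le\int c^2n_*$, and Cauchy--Schwarz gives
\[
\int c^2n_*^2\ge\left(\int c^{-2}\right)^{-1}=\frac{c_rc_{r+1}}{D_r}=\frac{c_r^2}{D_r}-c_r .
\]
Therefore
\[
\bar W(\epsilon)\le\sum_{r\le R+1}c_r^2\left(\tau'+\frac1{D_r}\right)\le Q_{R+1,\tau'}(\epsilon)+\tau'\bar c^2+(R+1)\bar c .
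\]
By \eqref{eq:I}, $\tau'\bar c^2\le2Q_{R+1,\tau'}(\epsilon)/(R+1)$. Both $(R+1)\bar c$ and $Q_{R+1,\tau'}(\epsilon)-Q_{R+1,\tau}(\epsilon)$ are $O(R^{3/2}\epsilon)$, hence $O(Q_{R,\tau}(\epsilon)/\sqrt R)$. Finally, $Q_{R+1,\tau}\le(1+1/R)^2Q_{R,\tau}$. This proves the upper bound. The last claim follows because $Q_{R,\tau}(\lambda\epsilon)\le\lambda Q_{R,\tau}(\epsilon)$ for $0<\lambda\le1$.
\end{proof}

Theorem~\ref{thm:closed} follows from Lemma~\ref{lem:closed} and \eqref{eq:sandwich}.

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Here $\epsilon_0=(K^{-2}+M^{-1/2})\emb$, so Theorem~\ref{thm:closed} applies. The positive root of $t+\frac{4\sqrt2}3t^{3/2}+t^2=1$ is $0.3896\ldots$

A minibatch algorithm can be run on $MK$ machines with one query per round. By Theorem~\ref{thm:lower}, its worst-case error in high dimension is at least $(1-o(1))V_{1,R}$. The number $V_{1,R}$ does not depend on $\sigma$, so letting $\tau\to0$ in Lemma~\ref{lem:closed} gives $V_{1,R}\ge\emb/(1+C/\sqrt R)$.

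A single-machine algorithm uses one round of $KR$ queries, so its worst-case error in high dimension is at least $(1-o(1))V_{KR,1}$. For these parameters, Lemma~\ref{lem:value}(b) reads $W(\epsilon)\le(1+\delta)^2(\epsilon^2/\esm^2+4\epsilon/\delta)$. Since $\esm=R^{-2}$, taking $\delta=1/R$ gives $V_{KR,1}\ge(1-o(1))\esm$.
\end{proof}

\end{document}
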